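# Phase transition in the cost of institutional incentives for every population size

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that pays for rewards or sanctions wants to reach a target level of cooperation as cheaply as possible. For finite populations, Duong and Han showed that the expected cost ceases to be monotone in the size of the incentive once the intensity of selection passes a threshold. They conjectured that the derivative of the cost then changes sign exactly twice, and checked this by computer for populations of at most 100 players. We prove the conjecture for every population size $N\ge3$. The proof covers a class of schemes that contains reward, punishment and hybrid incentives with arbitrary efficiency ratios, so it also settles a conjecture of Duong, Durbac and Han. We show that the threshold for punishment always lies below the threshold for reward, and we find two-term expansions of both for large populations. Finally, we show that the conjectured behaviour can fail when reward and punishment are applied simultaneously.

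**Key words**: institutional incentives, cost optimization, phase transition, evolutionary game theory, Descartes' rule of signs.

## 1 Introduction

Central institutions often sustain cooperation by rewarding cooperators, punishing defectors, or switching between the two (Chen et al., 2015). Since their budgets are limited, one would like to know the cheapest incentive that achieves a given level of cooperation. Wang et al. (2019) treated this question for infinite populations by optimal control. Han and Tran-Thanh (2018) studied it for finite populations, where the answer depends on the intensity of selection $\beta$.

Duong and Han (2021) analysed the finite problem rigorously. Their Theorem 3.2 gives a threshold $\beta^*$ such that the expected cost $E(\theta)$ of a per-capita incentive $\theta$ is monotone exactly when $\beta\le\beta^*$. Above the threshold, their solution of the optimization problem requires that $E'$ change sign exactly twice. They verified this for population sizes $N\le100$, by a computer calculation with a polynomial of degree $4N-6$, and conjectured it in general.

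The restriction has persisted in later work. Duong, Durbac and Han (2023, Theorem 2) obtained a phase transition for hybrid incentives when reward and punishment are equally efficient. Their count of sign changes holds for $N$ up to some $N_0$, and they left unequal efficiencies as a conjecture. The condition $N\le N_0$ appears again in the study of social welfare by Nguyen et al. (2026, Theorem 1).

In this paper we remove the restrictions on the population size and on the efficiencies. We keep Duong and Han's formula for the cost and their auxiliary function $F$, but we never expand the polynomial of degree $4N-6$. Instead, at a critical point of $F$, we compare the normalized cost with a Möbius function or a quadratic that matches it to second order. Descartes' rule of signs, applied to the difference, forces the critical point to be a strict minimum. No proof uses computer calculation.

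Section 2 recalls the model and Section 3 states the results. Section 4 works out a small example, and Section 5 discusses what remains open. The proofs are in the Supplementary Information at the end.

## 2 Materials and Methods

### 2.1 Cooperation dilemmas

A well-mixed population consists of $N\ge3$ players, each a cooperator or a defector. We write
$$n=N-1,\qquad H=H_N=\sum_{j=1}^{n}\frac1j .$$
The average payoff of a cooperator minus that of a defector is assumed to be a constant $\delta<0$. In the Donation Game with benefit $B$ and cost $c$, one has $\delta=-(c+B/(N-1))$. In the Public Goods Game with group size $d$, contribution $c$ and factor $1<r<d$, one has $\delta=-c\big(1-\frac{r(N-d)}{d(N-1)}\big)$.

### 2.2 Institutional incentives

#### 2.2.1 Cost of incentives

The institution shifts the payoff difference to $\delta+\theta$. Put
$$x=\beta(\theta+\delta),\qquad v=e^{-x},$$
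where $\beta>0$. Under the Fermi rule (Traulsen et al., 2006), the number of cooperators moves from $i$ to $i\pm1$ with probability $\frac{i(N-i)}{N^2}(1+e^{\mp x})^{-1}$ and otherwise stays at $i$. Let $\mathcal N_{ij}$ be the expected number of visits to $j$, starting from $i$, before absorption at $0$ or $N$.

A *scheme* is a nonzero vector $(w_1,\dots,w_n)$ of nonnegative numbers. The institution spends $\theta w_i$ in each step with $i$ cooperators. A mutant arises in either homogeneous state with probability $1/2$, so the expected total cost is
$$E(\theta)=\frac\theta2\sum_{i=1}^n(\mathcal N_{1i}+\mathcal N_{ni})\,w_i .$$

We call a finite sequence *unimodal* if it is first non-decreasing and then non-increasing, where either part may be empty. We call a scheme unimodal if the sequence $w_i/(i(N-i))$ is. For any efficiency ratios $a,b>0$, the following schemes are unimodal.

| Scheme | $w_i$ | $w_i/(i(N-i))$ |
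|---|---|---|
| reward | $i/a$ | $\frac1{a(N-i)}$ |
| punishment | $(N-i)/b$ | $\frac1{bi}$ |
| hybrid | $\min\{i/a,(N-i)/b\}$ | $\min\{\frac1{a(N-i)},\frac1{bi}\}$ |

Let $g(v)=1+v+\dots+v^n$. Duong and Han (2021, Supplementary Lemmas 1.2 and 1.3) showed that
$$\mathcal N_{1i}=\frac{N^2(1+v)}{i(N-i)g(v)}\sum_{j=0}^{n-i}v^j,\qquad 
\mathcal N_{ni}=\frac{N^2(1+v)}{i(N-i)g(v)}\sum_{j=n-i}^{n-1}v^j .$$
Define
$$W=\sum_{i=1}^n\frac{w_i}{i(N-i)},\qquad \kappa_k=\frac{w_{n-k}}{W(n-k)(k+1)}\quad(0\le k\le n-1).$$
Then $\kappa$ is a probability vector, and
$$E(\theta)=\frac{N^2W}{2}\,\theta\,\Psi(x),\qquad \Psi(x)=\frac{f(v)}{g(v)},\qquad f(v)=(1+v)\sum_{k=0}^{n-1}(1+\kappa_k)v^k. \tag{1}$$

#### 2.2.2 Optimization problem

In the limit of rare mutations, the frequency of cooperation is $(1+e^{-nx})^{-1}$. Requiring it to be at least $\omega\in(0,1)$ gives the problem
$$\min_{\theta\ge\theta_0}E(\theta),\qquad \theta_0=\frac1{n\beta}\log\frac{\omega}{1-\omega}-\delta. \tag{2}$$

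## 3 Main results

Define
$$\rho(x)=-\frac{\Psi'(x)}{\Psi(x)},\qquad F(x)=\frac1{\rho(x)}-x\quad\text{on the set }\{\rho>0\}.$$
These functions depend only on $N$ and the scheme. For reward and punishment, $F$ is the function that Duong and Han denote by $F(u)$ and $\hat F(u)$ respectively, with $u=e^x$.

**Theorem 3.1 (Phase transition for all population sizes).** *Let $N\ge3$ and $\delta<0$, and let the scheme be unimodal.*

1. *(the threshold) The set $\{\rho>0\}$ is an interval $(x_0,\infty)$, and $F$ tends to $+\infty$ at both of its ends. The function $F$ has exactly one critical point $x^*$. Moreover $F''(x^*)>0$ and $F^*:=F(x^*)>\frac32-\log2$. Put $\beta^*=-F^*/\delta>0$.*

2. *(up to the threshold) If $\beta<\beta^*$, then $E'>0$ on $\mathbb R$. If $\beta=\beta^*$, then $E'>0$ except at one point. In both cases $\theta_0$ is the unique solution of (2).*

3. *(beyond the threshold) If $\beta>\beta^*$, then $E'$ has exactly two real zeros $0<\theta_1<\theta_2$, and both are simple. It is negative between them and positive outside $[\theta_1,\theta_2]$.*

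4. *(the optimal incentive) For $\beta>\beta^*$, let $\theta_-$ be the unique point of $(0,\theta_1)$ with $E(\theta_-)=E(\theta_2)$. The unique solution of (2) is $\theta_2$ if $\theta_-<\theta_0\le\theta_2$, and is $\theta_0$ if $\theta_0<\theta_-$ or $\theta_0>\theta_2$. If $\theta_0=\theta_-$, the solutions are $\theta_0$ and $\theta_2$.*

For reward and punishment, this proves the conjecture of Duong and Han (2021). For hybrid incentives, it proves the conjecture of Duong, Durbac and Han (2023) on the case $a\ne b$, and it removes their bound on $N$. The assumption $N\ge3$ is needed, because $E$ is linear when $N=2$.

The second theorem locates the threshold. Subscripts $r$ and $p$ refer to reward and punishment. Let
$$\phi(y)=\frac{(y-1)e^y+1}{(e^y-1)^2}\int_0^y\frac{e^t-1}{t}\,dt-1,\qquad \phi^*=\max_{y>0}\phi(y).$$
We show below that the maximum exists and is positive. Its approximate value, $0.043$, is not used in the proofs.

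**Theorem 3.2 (Thresholds for reward and punishment).**

1. *(comparison) For every $N\ge3$, we have $\beta_p^*<\beta_r^*$.*

2. *(large populations) As $N\to\infty$,*
$$|\delta|\,\beta_r^*=2+\frac{2\log H_N+O(1)}{H_N},\qquad |\delta|\,\beta_p^*=2-\frac{4\phi^*+o(1)}{H_N}.$$

The last theorem shows that the unimodality assumption cannot simply be dropped. Suppose that in every step the institution gives $\varepsilon\theta$ to each cooperator and also fines each defector $(1-\varepsilon)\theta$. With $a=b=1$, this is the scheme
$$w_i=\varepsilon i+(1-\varepsilon)(N-i). \tag{3}$$

**Theorem 3.3 (Simultaneous reward and punishment).** *There is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $N$, there is a nonempty open interval of values of $\beta$ for which the derivative of the cost of scheme (3) changes sign at least four times on $(0,\infty)$.*

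By Theorem 3.1, Duong and Han's algorithm is valid for all $N$, and each root that it needs can be found by bisection.

**Algorithm 3.4 (Optimal incentive for a unimodal scheme).**

1. Find the unique zero $x_0$ of $\rho$, and then the unique zero $x^*>x_0$ of $F'$.
2. If $\beta|\delta|\le F(x^*)$, return $\theta_0$.
3. Otherwise find the unique $x_2>x^*$ with $F(x_2)=\beta|\delta|$, and put $\theta_2=x_2/\beta-\delta$.
4. Return $\theta_2$ if $\theta_2>\theta_0$ and $E(\theta_2)<E(\theta_0)$. Otherwise return $\theta_0$.

## 4 Explicit computations for a small population

**Example 4.1.** Take $N=3$ and the hybrid scheme with $a=b$. Then $\kappa=(\frac12,\frac12)$. With $t=\tanh(x/2)$,
$$\frac1\Psi=\frac{3+t^2}{6},\qquad F=\frac{3+t^2}{t(1-t^2)}-x,\qquad \Big(\frac1\Psi\Big)''=\frac{(1-3t^2)(1-t^2)}{12}.$$
Here $x_0=0$. The critical points of $F$ are the zeros of $(1/\Psi)''$ in $(x_0,\infty)$, as Section S1.4 shows. Hence
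$$x^*=\log(2+\sqrt3),\qquad F^*=5\sqrt3-\log(2+\sqrt3)\approx7.34 .$$
For the Donation Game with $B=2$ and $c=1$, this gives $\beta^*\approx3.67$, the value reported by Duong, Durbac and Han (2023, Figure 1).

## 5 Discussion

For reward, punishment and hybrid incentives, an institution never has to compare more than two candidate incentives, whatever the population size. In the Donation Game, the thresholds for reward and punishment both converge to $2/c$, from opposite sides. The convergence is only logarithmic, so the range of $\beta$ in which only the punishment cost is non-monotone shrinks very slowly.

Theorem 3.3 shows that switching between reward and punishment differs from applying them together. A small simultaneous reward can create a second local minimum of the cost. We do not know the largest number of local minima that scheme (3) can have. Our proofs also use the constant payoff difference and the equal weighting of the two initial states. They do not cover the more general setting of Duong, Durbac and Han (2025).

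## References

- X. Chen, T. Sasaki, Å. Brännström and U. Dieckmann (2015). First carrot, then stick: how the adaptive hybridization of incentives promotes cooperation. *J. R. Soc. Interface* 12, 20140935.
- M. H. Duong and T. A. Han (2021). Cost efficiency of institutional incentives in finite populations. arXiv:2103.01131. Journal version: *Proc. R. Soc. A* 477, 20210568. Statement numbers refer to the preprint.
- M. H. Duong, C. M. Durbac and T. A. Han (2023). Cost optimisation of hybrid institutional incentives for promoting cooperation in finite populations. *J. Math. Biol.* 87, 77; arXiv:2212.08823.
- M. H. Duong, C. M. Durbac and T. A. Han (2025). Cost of institutional incentives for promoting cooperation in $2\times2$ games and collective risk games. arXiv:2506.02968.
- T. A. Han and L. Tran-Thanh (2018). Cost-effective external interference for promoting the evolution of cooperation. *Sci. Rep.* 8.
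- D. Karp, A. Vishnyakova and Y. Zhang (2024). Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755.
- V. A. Nguyen et al. (2026). Social welfare optimisation under institutional reward and punishment. arXiv:2605.31330.
- A. Traulsen, M. A. Nowak and J. M. Pacheco (2006). Stochastic dynamics of invasion and fixation. *Phys. Rev. E* 74, 011909.
- S. Wang, X. Chen and A. Szolnoki (2019). Exploring optimal institutional incentives for public cooperation. *Commun. Nonlinear Sci. Numer. Simul.* 79, 104914.

---

# Supplementary Information

Primes denote derivatives in $x$, except in $E'(\theta)$. Sums over $k$ run over $0\le k\le n-1$ unless stated otherwise. We use Descartes' rule in the following form: the number of positive zeros of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes among its nonzero coefficients.

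## S1 Detailed computations: general schemes

### S1.1 The cost function and its derivative

Put $\lambda=-\beta\delta>0$, so that $\beta\theta=x+\lambda$. By (1),
$$E'(\theta)=\frac{N^2W}2\,\Psi(x)\,\big(1-(x+\lambda)\rho(x)\big). \tag{4}$$
Where $\rho>0$, the last factor equals $\rho(x)(F(x)-\lambda)$.

Replacing $w_i$ by $w_{N-i}$ reverses $\kappa$. This *reflection* preserves unimodality. It replaces $\Psi(x)$ by $\Psi(-x)$ and $\rho(x)$ by $-\rho(-x)$.

Introduce the probability vector $p_j=v^j/g(v)$ for $0\le j\le n$, and put
$$\mu=\sum_{j=0}^n jp_j,\qquad m=n-\mu,\qquad z=\sum_k\kappa_kv^k .$$
Then $p_j'=(\mu-j)p_j$. Summing geometric series gives
$$1-v=p_0-vp_n,\qquad (1-v)(\mu+1)=1-Nvp_n. \tag{5}$$
Substituting the first identity into the second yields
$$(\mu+1)p_0+vmp_n=1. \tag{6}$$

Let $R=1-p_n+\sum_k\kappa_kp_k$. Formula (1) becomes
$$\Psi=(1+v)R=2-p_0-p_n+\sum_k\kappa_k(p_k+p_{k+1}). \tag{7}$$
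Therefore
$$\rho=\frac1{1+e^x}-\frac{R'}R,\qquad -R'=\sum_k\kappa_k\big[(k-\mu)p_k-mp_n\big]. \tag{8}$$

For $x\ge0$, (5) gives $0\le p_k-p_n\le p_k-v^{k+1}p_n=(1-v)v^k$. Since also $m\ge k-\mu$, we obtain for $x\ge0$
$$1\le R\le1+(1-v)z,\qquad (k-\mu)p_k-mp_n\le k(p_k-p_n)\le k(1-v)v^k. \tag{9}$$

### S1.2 Estimates for $\rho$

**Lemma S1.** *The following hold for every scheme.*

1. *If $x\ge0$, then $\rho(x)<2/(1+e^x)$.*
2. *If $x\le0$, then $\rho(x)\le1/2$.*
3. *If $\rho(x)>1/2$, then $\rho(x)<1$ and $\Psi(x)<2$.*

*Proof.* (1) For $k\ge1$, the inequality of arithmetic and geometric means gives $kv^{k-1}\le1+v^2+\dots+v^{2k-2}$. Hence $kv^{k-1}(1-v^2)<1$, that is,
$$k(1-v)v^k<\frac v{1+v}=\frac1{1+e^x}.$$
This also holds for $k=0$. The claim follows from (8) and (9).

(2) Here $v\ge1$, so $p_j\le p_n$ and $(j-\mu-\frac12)p_j\le\max\{m-\frac12,0\}\,p_n$ for all $j$. The last expression in (7) gives
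$$
\begin{aligned}
-\Psi'-\tfrac12\Psi&\le-1+(\mu+\tfrac12)p_0-(m-\tfrac12)p_n+2\max\{m-\tfrac12,0\}\,p_n\\
&=-1+(\mu+\tfrac12)p_0+|m-\tfrac12|\,p_n .
\end{aligned}
$$
We have $m=\sum_j(n-j)p_j\ge1-p_n$, and so
$$(1+v)m\ge(1+v)(1-p_n)=2-p_0-p_n\ge1 .$$
Thus $vm\ge\max\{m,1-m\}\ge|m-\frac12|$. By (6), $-\Psi'-\frac12\Psi\le0$.

(3) By part 2 we have $x>0$, and then $\rho<1$ by part 1. By (8), $R'<0$, and so $\sum_k\kappa_k(k-\mu)v^k>0$. Averaging the inequality
$$v^\mu=v^ke^{x(k-\mu)}\ge v^k+x(k-\mu)v^k$$
against $\kappa$ gives $v^\mu>z$. Jensen's inequality gives
$$v^\mu\le\sum_{j=0}^np_jv^j=\frac{g(v^2)}{g(v)}=\frac{1+v^N}{1+v}.$$
Hence $(1+v)z<1+v^n$. By (7), $\Psi=2+p_0\big((1+v)z-1-v^n\big)<2$. ∎

Part 1, together with reflection, shows that
$$x\rho(x)<1\quad\text{for all real }x. \tag{10}$$
Parts 1 and 2 show that, wherever $\rho>0$,
$$F(x)\ge2\ \text{ if }x\le0,\qquad F(x)>\frac{1+e^x}2-x\ge\frac32-\log2\ \text{ if }x\ge0. \tag{11}$$

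### S1.3 The sign of $\rho$

For the rest of Section S1 the scheme is unimodal. We use two elementary facts.

First, the terms of a unimodal sequence that exceed a given constant are consecutive.

Second, let $(s_j)$ be a nonnegative unimodal sequence, extended by zeros, and let $t\ge0$. Then $(s_j+ts_{j-1})$ is unimodal. Indeed, if $j_0$ is a mode of $(s_j)$, the increment $(s_j-s_{j-1})+t(s_{j-1}-s_{j-2})$ is nonnegative for $j\le j_0$ and nonpositive for $j\ge j_0+2$. The sign of the one remaining increment does not matter.

Write $f(v)=\sum_{j=0}^n\eta_jv^j$. By (1) and the second fact, $(\eta_j)$ is unimodal. Since $n\ge2$, we also have
$$1\le\eta_0<\eta_1,\qquad 1\le\eta_n<\eta_{n-1}. \tag{12}$$

For reward and punishment, the next lemma is due to Duong and Han (2021, Supplementary Propositions 1.6 and 2.2). The short argument below is the standard one for ratios of series; see Karp et al. (2024).

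**Lemma S2.** *There is a real $x_0$ such that $\rho(x)$ has the sign of $x-x_0$.*

*Proof.* As $v\to0$, we have $f/g=\eta_0+(\eta_1-\eta_0)v+O(v^2)$. So $\rho>0$ near $+\infty$, and by reflection $\rho<0$ near $-\infty$.

Let $x_0$ be any zero of $\rho$. The polynomial $f-\Psi(x_0)g$ is nonzero by (12), and it has a multiple zero at $e^{-x_0}$. Its coefficients are $\eta_j-\Psi(x_0)$, and the positive ones are consecutive. By Descartes' rule, the sign pattern is $-,+,-$ and there is no other positive zero. The polynomial is therefore negative at every other $v>0$. Thus $x_0$ is the strict global maximum point of $\Psi$, and so it is unique. ∎

### S1.4 The function $F$

Put $G=1/\Psi$. Then $\rho=G'/G$, and on $(x_0,\infty)$
$$F=\frac G{G'}-x,\qquad F'=-\frac{GG''}{(G')^2}. \tag{13}$$
The next proposition is the main step.

**Proposition S3.** *If $\xi>x_0$ and $F'(\xi)=0$, then $F''(\xi)>0$.*

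*Proof.* By (13), $G''(\xi)=0$, and it suffices to show that $G'''(\xi)<0$. In this proof write
$$\psi=\Psi(\xi),\quad \rho=\rho(\xi)>0,\quad \tau=\frac{G'''(\xi)}{6G(\xi)},\quad h=x-\xi,\quad s=e^\xi .$$
Then $sv=e^{-h}$, and
$$\frac{\Psi(\xi+h)}\psi=\frac1{1+\rho h+\tau h^3+O(h^4)}=1-\rho h+\rho^2h^2-(\rho^3+\tau)h^3+O(h^4). \tag{14}$$

In each of two cases we construct a function $T$ and a polynomial $L(v)=\sum_j\ell_jv^j$ with the following properties.

- **(a)** $\Psi-T=-\psi(\tau+\sigma)h^3+O(h^4)$ for some $\sigma>0$.
- **(b)** $L$ equals $\Psi-T$ times a polynomial that is positive for $v>0$.
- **(c)** $\ell_0>0$, and the coefficients of $L$ have at most three sign changes.

These properties suffice. By (a) and (b), $L$ has a zero of order at least three at $v=1/s$. By (c) and Descartes' rule, the order is exactly three and $L$ has no other positive zero. Since $L(0)>0$, it follows that $L>0$ for $0<v<1/s$, that is, for $h>0$. Hence $\tau+\sigma<0$, and so $\tau<0$.

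*Case 1: $0<\rho\le1/2$.* Put
$$q=\frac{1-2\rho}{1+2\rho}\in[0,1),\qquad \gamma=\frac\psi{1+2\rho},\qquad T=\frac{\psi}{1+2\rho\tanh(h/2)}=\gamma\,\frac{1+sv}{1+qsv}.$$
Since $2\tanh(h/2)=h-h^3/12+O(h^5)$, property (a) holds with $\sigma=\rho/12$. Let
$$L=(1+qsv)\,g\,(\Psi-T)=(1+qsv)f-\gamma(1+sv)g .$$
Then (b) holds, and the coefficients of $L$ are
$$\ell_0=\eta_0-\gamma,\qquad \ell_j=\eta_j+qs\,\eta_{j-1}-\gamma(1+s)\quad(1\le j\le n),\qquad \ell_{n+1}=s(q\eta_n-\gamma).$$
By the two facts in Section S1.3, the positive terms among $\ell_1,\dots,\ell_n$ are consecutive.

Suppose that $\ell_{n+1}\ge0$. Then $\eta_n>\gamma$, and $q\eta_{n-1}\ge\gamma$ by (12). Hence
$$\ell_n=(\eta_n-\gamma)+s(q\eta_{n-1}-\gamma)>0 .$$
The sequence $\ell_1,\dots,\ell_{n+1}$ then has at most one sign change. So $L$ is nonzero with at most two sign changes, which is impossible because it has a zero of order at least three at $1/s$.

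Therefore $\ell_{n+1}<0$, and the positive terms among $\ell_1,\dots,\ell_{n+1}$ are consecutive. The zero at $1/s$ requires at least three sign changes. The only possible pattern is $+,-,+,-$ with $\ell_0>0$. This proves (c).

*Case 2: $\rho>1/2$.* By Lemma S1, $\rho<1$ and $\psi<2$. Put
$$T=\psi\Big[1+\rho(sv-1)+\rho(\rho-\tfrac12)(sv-1)^2\Big].$$
Expanding $sv=e^{-h}$ gives
$$T/\psi=1-\rho h+\rho^2h^2+(\tfrac13\rho-\rho^2)h^3+O(h^4).$$
By (14), property (a) holds with
$$\sigma=\rho^3-\rho^2+\tfrac13\rho=\rho\big((\rho-\tfrac12)^2+\tfrac1{12}\big)>0 .$$
Write $T=\alpha_0+\alpha_1v+\alpha_2v^2$. Then
$$\alpha_0=\psi\big[\tfrac12-(\rho-\tfrac12)(1-\rho)\big]<1,\qquad \alpha_1=2\psi s\rho(1-\rho)>0,\qquad \alpha_2=\psi s^2\rho(\rho-\tfrac12)>0 .$$
Let $L=g\,(\Psi-T)=f-Tg$, so that (b) holds. By (12), $\ell_0=\eta_0-\alpha_0>0$. Also
$$\ell_j=\eta_j-(\alpha_0+\alpha_1+\alpha_2)\quad(2\le j\le n),\qquad \ell_{n+1}=-\alpha_1-\alpha_2<0,\qquad \ell_{n+2}=-\alpha_2<0 .$$
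The positive terms among $\ell_2,\dots,\ell_{n+2}$ are consecutive. Whatever the sign of $\ell_1$, the positive coefficients of $L$ form at most two blocks, and the first block starts at $\ell_0$. So there are at most three sign changes, which proves (c). ∎

### S1.5 Phase transition

*Proof of Theorem 3.1.* Lemma S2 identifies the domain of $F$ and shows that $F\to\infty$ as $x\downarrow x_0$. By (11), $F\to\infty$ as $x\to\infty$. So $F$ attains its minimum, and the minimum exceeds $\frac32-\log2$ by (11).

By Proposition S3, every critical point of $F$ is a nondegenerate local minimum. Between two such points there would be a local maximum, so there is only one, $x^*$. Thus $F'<0$ on $(x_0,x^*)$ and $F'>0$ on $(x^*,\infty)$. This proves part 1.

For $x\le x_0$, (10) gives $(x+\lambda)\rho\le x\rho<1$, so $E'>0$ by (4). For $x>x_0$, $E'$ is a positive smooth multiple of $F-\lambda$. Since $\beta\le\beta^*$ means $\lambda\le F^*$, part 2 follows.

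If $\lambda>F^*$, then $F-\lambda$ has exactly two zeros $x_1<x^*<x_2$. Both are simple, and $F-\lambda$ is negative exactly between them. The corresponding incentives are
$$\theta_i=\frac{x_i+\lambda}\beta=\frac1{\beta\rho(x_i)}>0 .$$
This proves part 3. Part 4 follows from part 3 and the inequalities $0=E(0)<E(\theta_2)<E(\theta_1)$. ∎

**Remark S4.** For every real $\lambda$, the function $(x+\lambda)\Psi(x)$ has at most two critical points. We have just proved this for $\lambda>0$. It follows for $\lambda<0$ by reflection, and for $\lambda=0$ from (10). The social welfare of Nguyen et al. (2026, equation (7)), for reward with positive efficiency $a\ne1$, is a nonzero multiple of such a function after an affine change of variable. It therefore has at most two critical points for every $N\ge3$.

## S2 Detailed computations: reward and punishment

For reward $\kappa_k=1/(H(k+1))$, and for punishment $\kappa_k=1/(H(n-k))$. In this section $z$ always refers to reward.

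The tangent line to $t\mapsto1/t$ at $1/(1+e^x)$, together with (8), gives
$$F(x)\ge1+e^x-x+(1+e^x)^2\frac{R'}R\ge2+\frac{x^2}2+(1+e^x)^2\frac{R'}R \tag{15}$$
whenever $x\ge0$ and $\rho(x)>0$. By (11), $F>2.1$ at all points $x\ge2$ of its domain.

### S2.1 Comparison of the thresholds

*Proof of Theorem 3.2, part 1.* Let $\bar k$ be the mean of the distribution on $\{0,\dots,n-1\}$ proportional to $(1+\kappa_k)v^k$. Logarithmic differentiation of (1) gives
$$\rho=\frac v{1+v}+\bar k-\mu .$$
The factor $1+\kappa_k$ is strictly decreasing in $k$ for reward and strictly increasing for punishment. By Chebyshev's sum inequality, the mean of the distribution proportional to $v^k$ lies strictly above $\bar k_r$ and strictly below $\bar k_p$. So $\rho_r<\rho_p$ everywhere, and $F_p<F_r$ on the domain of $F_r$. Hence $F_p^*<F_r^*$. ∎

### S2.2 Large populations: reward

*Proof of Theorem 3.2, part 2, for reward.* Write $\mu-k=(\mu+1)-(k+1)$ in (8) and use (6). This gives
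$$R_r'=z+mp_n(1-vz)-\frac{1-p_n}H. \tag{16}$$
In particular $\rho_r(0)=-\frac12+\frac n{NH}<0$ for large $N$, so $x_0>0$.

The sum $Hz=\sum_kv^k/(k+1)$ differs from $-e^x\log(1-e^{-x})$ by at most $1/(N(1-v))$. Therefore
$$Hz(x)=\log(1/x)+O(1)\quad\text{uniformly for }H^{-1/2}\le x\le2. \tag{17}$$
For $x\ge0$ we have $z\le1$ and $(1-v)z\le1/H$. By (9), $1\le R_r\le1+1/H$.

For the upper bound, take $x=H^{-1/2}$. Then $mp_n\le ne^{-nx}=o(1/H)$, so (16) and (17) give
$$\frac{R_r'}{R_r}=\frac{\log H}{2H}+O\Big(\frac1H\Big). \tag{18}$$
Expanding $1/\rho_r$ by means of (8), we find
$$F_r(x)=1+e^x-x+(1+e^x)^2\frac{R_r'}{R_r}+O\Big(\frac{\log^2H}{H^2}\Big)=2+\frac{2\log H+O(1)}H .$$

For the lower bound, it now suffices to consider $0\le x\le2$. By (16), $R_r'\ge z-1/H$, and so $R_r'/R_r\ge z-2/H$. By (15),
$$H(F_r(x)-2)\ge\tfrac12Hx^2+4Hz(x)-O(1).$$
Write $x=tH^{-1/2}$. If $t\ge1$, then by (17) the right side is $2\log H+\frac12t^2-4\log t+O(1)$, which is at least $2\log H-O(1)$. If $t\le1$, the same bound holds because $z$ is decreasing. ∎

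### S2.3 Large populations: punishment

Put $\phi_n(y)=-HR_p'(y/n)$ for $y\ge0$, and extend $\phi$ continuously by $\phi(0)=-1$.

**Lemma S5.** *The function $\phi$ tends to $0$ at infinity and attains a positive maximum at some $y^*>0$. The functions $\phi_n$ are uniformly bounded on $[0,\infty)$ and converge to $\phi$ locally uniformly. Moreover $M_n:=\sup\phi_n\to\phi^*$.*

*Proof.* Integration by parts gives, as $y\to\infty$,
$$\int_0^y\frac{e^t-1}t\,dt=e^y\big(y^{-1}+y^{-2}+2y^{-3}+O(y^{-4})\big).$$
Hence $\phi(y)=y^{-2}+O(y^{-3})$, which proves the first assertion.

Let $x=y/n$. Substituting $l=n-k$ in (8) gives
$$\phi_n(y)=\sum_k\frac{(k-\mu)p_k-mp_n}{n-k}=mp_n\sum_{l=1}^n\frac{e^{ly/n}-1}l-(1-p_n). \tag{19}$$
In particular $\phi_n\ge-1$. The last sum in (19) is a Riemann sum for $\int_0^1(e^{yt}-1)t^{-1}dt$. Also $p_n\le1/N$, and
$$mp_n=\frac{v^n\sum_{j=0}^n(n-j)v^j}{g(v)^2}\longrightarrow\frac{e^{-y}\int_0^1(1-t)e^{-yt}dt}{\big(\int_0^1e^{-yt}dt\big)^2}=\frac{(y-1)e^y+1}{(e^y-1)^2}.$$
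These limits are uniform for bounded $y$, so $\phi_n\to\phi$ locally uniformly.

It remains to control large $y$. By (9) and (19),
$$\phi_n(y)\le\sum_k\frac{k(p_k-p_n)}{n-k}.$$
By (5), $\mu\le v/(1-v)\le1/x$. So the terms with $k\le n/2$ contribute at most $2\mu/n\le2/y$. Since $p_k-p_n\le(n-k)xp_k$, the other terms contribute at most $y\sum_{k>n/2}p_k\le ye^{-y/2}$. Thus
$$\phi_n(y)\le\frac2y+ye^{-y/2}\quad\text{for all }n\text{ and all }y>0.$$
Together with local uniform convergence, this proves the remaining assertions. ∎

*Proof of Theorem 3.2, part 2, for punishment.* At $x=y^*/n$, (9) gives $R_p=1+O(1/n)$. Hence $\rho_p=\frac12+(\phi^*+o(1))/H$, and
$$F_p(y^*/n)=2-\frac{4\phi^*+o(1)}H .$$
For the lower bound, (11) shows that it suffices to consider $0\le x\le2$. There $(1+e^x)^2\le4+Cx$ for an absolute constant $C$. For large $n$ we have $M_n>0$, and so $R_p'/R_p\ge-M_n/H$. By (15),
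$$F_p(x)\ge2+\frac{x^2}2-\frac{(4+Cx)M_n}H\ge2-\frac{4M_n}H-\frac{C^2M_n^2}{2H^2}.$$
Since $M_n\to\phi^*$, the two bounds match. ∎

### S2.4 Simultaneous reward and punishment

*Proof of Theorem 3.3.* Put $y_1=y^*$, and choose $y_2>y_1$ with $\phi(y_2)<\phi^*/2$. Let
$$\varepsilon_0=\min\Big\{\frac12,\frac{\phi^*}{16(y_2+1)}\Big\},$$
and fix $\varepsilon\in(0,\varepsilon_0)$. For scheme (3) we have $W=H$ and $R=\varepsilon R_r+(1-\varepsilon)R_p$. We compare the values of $F$ at
$$\xi_1=y_1/n,\qquad \xi_2=y_2/n,\qquad \xi_3=H^{-1/2},$$
which are in increasing order for large $N$.

Rewrite (16) as
$$R_r'-1=-(1-z)(1-vmp_n)+(1-v)mp_n-\frac{1-p_n}H .$$
Let $x=y/n$ with $y>0$ fixed. Then $0\le vmp_n\le1$ by (6), and
$$0\le H(1-z)=\sum_k\frac{1-v^k}{k+1}\le nx=y .$$
So $|R_r'-1|\le(y+1)/H+O(1/n)$. Also $R=1+O(1/n)$ by (9). By (8) and Lemma S5,
$$\Big|H\big(\rho(y/n)-\tfrac12+\varepsilon\big)-(1-\varepsilon)\phi(y)\Big|\le\varepsilon(y+1)+o(1).$$
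Consequently $\rho(\xi_1)$ and $\rho(\xi_2)$ both tend to $\frac12-\varepsilon>0$, and
$$H\big(\rho(\xi_1)-\rho(\xi_2)\big)\ge\frac{\phi^*}4-2\varepsilon(y_2+1)-o(1)\ge\frac{\phi^*}8-o(1).$$
Since $\xi_2-\xi_1=o(1/H)$, we get $F(\xi_1)<F(\xi_2)$ for large $N$. Both values tend to $2/(1-2\varepsilon)>2$.

At $\xi_3$ we have $R_r'\to0$ by (18) and $R_p'\to0$ by Lemma S5. So $\rho(\xi_3)\to\frac12$ and $F(\xi_3)\to2$. For large $N$ there is therefore a nonempty open interval of $\lambda=\beta|\delta|>0$ with
$$\max\{F(\xi_1),F(\xi_3)\}<\lambda<F(\xi_2).$$
For such $\lambda$, (4) shows that $E'$ is positive at $\theta=0$, negative at $x=\xi_1$, positive at $x=\xi_2$ and negative at $x=\xi_3$. By Lemma S1, it is positive for large $x$. Thus $E'$ changes sign at least four times on $(0,\infty)$. ∎
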